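# Risk Convergence Results for Particle Filtering Methods: A Sharp Moment Threshold and a Universally Consistent Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence of the particle filter for unbounded functions is usually proved with the observations held fixed. We average the error over the observations as well, which decides whether the filter attains the minimum mean square error. It need not. For a planar random walk with finite variance, observed in Gaussian noise, the mean square error of the standard filter can tend to infinity with the number of particles. For Lipschitz systems of dimension $n$ whose noise has $q$ moments, we prove that $L^p$-convergence is guaranteed if and only if $q^2\ge p(q+n)$, and for $p\ge2$ we find the exact worst-case exponent of the error. We also prove that a one-line change of the algorithm gives $L^p$-convergence for every model with bounded likelihood and every function with a finite $p$th moment.

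**Keywords:** Particle filter, mean square error, unbounded functions, universal consistency

## 1 Introduction

The optimal filter minimizes the mean square error, which is an average over both the state and the observations. Simulation studies measure the same average. This paper asks the corresponding question about the estimate $\hat\phi^N_t$ computed from $N$ particles. At a fixed time $t$, for which models and which functions $\phi$ is it true that

$$E|\hat\phi_t^N-\phi(X_t)|^2\longrightarrow E\big|E[\phi(X_t)|Y_1,\dots,Y_t]-\phi(X_t)\big|^2\quad\text{as }N\to\infty?\tag{1}$$

The case of most interest, $\phi(x)=x$, is unbounded. Hu, Schön and Ljung [11, 12] proved $L^p$-convergence for unbounded functions, for a fixed observation record and a modified filter. Other results cover the unmodified filter [6, 8], unbounded weights [14], and time-uniform bounds under Lyapunov conditions [3]. These also keep the record fixed, and their constants cannot in general be integrated over it. For bounded $\phi$, (1) follows by dominated convergence, and [16] gives a time-averaged version. To our knowledge, (1) has not been settled for unbounded $\phi$.

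The main results are the following.

- The limit (1) can fail at $t=2$ for a linear, time-invariant system with finite variance, although the filter converges in mean square for every fixed record. See Theorem 4.4. With Gaussian measurement noise it never fails at $t=1$. See Theorem 4.2.
- For Lipschitz systems of dimension $n$, the number of noise moments needed to guarantee (1) for the state is exactly $1+\sqrt{1+2n}$. See Theorem 4.3 and Corollary 4.1, which treat every $L^p$.
- Suppose that the filter skips a measurement whenever its average likelihood is below a threshold $\gamma_N\to0$. Then (1) holds for all models with bounded likelihood and all square integrable $\phi$ if and only if $\liminf N\gamma_N^t>0$. See Theorem 4.5. This is a counterpart for filtering of Stone's universal consistency theorem in regression [15].

Section 2 fixes the model and Section 3 describes the algorithms. Section 4 contains the results and their proofs, and Section 5 concludes.

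## 2 Model Setting and Optimal Filter

Let $\{X_k,k\ge0\}$ be a Markov process in $\mathbb R^n$ with initial law $\pi_0$ and transition kernels $K_k(dx_k|x_{k-1})$. Given the states, the observations $Y_1,Y_2,\dots$ are independent, and $Y_k$ has density $\rho_k(y_k|X_k)$ with respect to a $\sigma$-finite measure, written $dy_k$. The only standing assumption is that each $\rho_k$ is bounded.

Write $(\mu,\phi)=\int\phi\,d\mu$, and let $\pi_{k|s}$ be the law of $X_k$ given $Y_{1:s}$. Let $Z_s$ be the density of $Y_{1:s}$ at the observed value, with $Z_0=1$. Then $Z_s>0$ almost surely, and

$$Z_s\,(\pi_{s|s},\phi)=\int\pi_0(dx_0)\prod_{k=1}^sK_k(dx_k|x_{k-1})\rho_k(y_k|x_k)\;\phi(x_s).\tag{2}$$

**Example 2.1** *The additive noise model is*

$$X_0=v_0,\qquad X_k=f_k(X_{k-1})+v_k,\qquad Y_k=h_k(X_k)+e_k,\tag{3}$$

*where all $v_k$ and $e_k$ are independent. If $e_k$ has Lebesgue density $g_k$, then $\rho_k(y|x)=g_k(y-h_k(x))$.*

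## 3 Particle Filtering

The *standard filter* [10] performs step (0) and then repeats steps (1)–(3) for $k=1,2,\dots$. In each step the draws for $i=1,\dots,N$ are independent.

(0) Draw $x_0^i\sim\pi_0$.

(1) Draw $\tilde x_k^i\sim K_k(\cdot|x^i_{k-1})$.

(2) Put $\hat\rho_k=\frac1N\sum_i\rho_k(y_k|\tilde x_k^i)$ and $\pi^N_{k|k}=\sum_iw_k^i\delta_{\tilde x^i_k}$, where $w_k^i=\rho_k(y_k|\tilde x^i_k)/(N\hat\rho_k)$. If $\hat\rho_k=0$, use equal weights.

(3) Draw $x_k^i\sim\pi^N_{k|k}$.

The estimate is $\hat\phi_t^N=(\pi^N_{t|t},\phi)$. We write $E^y$ for expectation with the record fixed, and $E$ for expectation over the system and the algorithm together. The object of study is the *risk*

$$R_p^N(\phi)=E\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^p.\tag{4}$$

By orthogonality, $R^N_2(\phi)$ is the difference between the two sides of (1).

Call $\{\tilde x^i_k\}_{i=1}^N$ the cloud at time $k$, and let $\eta_k$ be its empirical measure. Given the record and the earlier clouds, its members are independent with common law $\mu_k$, where $\mu_1=\pi_0K_1$ and $\mu_k=\pi^N_{k-1|k-1}K_k$ for $k\ge2$. Put $\hat Z_k=\hat\rho_1\cdots\hat\rho_k$ and $L_k=\hat Z_k/Z_k$, with $\hat Z_0=L_0=1$.

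In [11, 12], step (1) is repeated until $\hat\rho_k\ge\gamma(\pi_{k|k-1},\rho_k)$, where $0<\gamma<1$. This regeneration does not control the risk.

**Proposition 3.1** *There is a system (3), with Lipschitz $f_k,h_k$ and noises having all moments, for which the regenerating filter has $R_1^N(\phi)=\infty$ at $t=2$ for every $N$. Here $\phi$ is a coordinate of the state.*

*Proof.* Let $X_k=(a,b_k)$, where $a$ is standard exponential and constant in time, and the $b_k$ are independent standard normal variables. Let $h_1=0$ and $h_2(a,b)=a+\operatorname{arsinh}b$, and let $e_k$ be uniform on $[-1,1]$.

The test passes at time 1. At time 2 each attempt passes with positive probability, so the loop ends. Let $a^*$ be the largest first coordinate among the initial particles. Every particle of positive weight has $\operatorname{arsinh}b\ge Y_2-1-a^*$. The estimate of $b_2$ is therefore at least $\sinh(a+\zeta)$, where $\zeta=\operatorname{arsinh}b_2+e_2-1-a^*$ is independent of $a$. Since $Ee^a=\infty$, the estimate is not integrable, whereas the optimal filter is. □

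We keep the idea of testing $\hat\rho_k$, but use a deterministic threshold $\gamma_N\ge0$ and respond differently when the test fails.

(2′) If $\hat\rho_k<\gamma_N$, use equal weights. Otherwise proceed as in (2).

We call (0)(1)(2′)(3) the *gated filter*, after the practice of gating measurements in target tracking [2]. It costs the same as the standard filter, and its threshold requires no knowledge of the optimal filter.

## 4 Convergence of the Risk

The time $t$ is fixed throughout. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. Statements concern the standard filter unless they say otherwise.

### 4.1 Auxiliary Lemmas

The first lemma is the known identity behind conditional sequential Monte Carlo [1]. For a path $x_{1:t}$, let $E^y_{x_{1:t}}$ refer to the filter in which $\tilde x^1_k$ is frozen at $x_k$ for every $k$, while the other $N-1$ particles are drawn independently from $\mu_k$.

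**Lemma 4.1** *Let $\phi\ge0$, and let $F\ge0$ be a function of the clouds up to time $t$ that is symmetric within each cloud. Then*

$$E^y\big[\hat Z_t(\pi^N_{t|t},\phi)F\big]=\int\pi_0(dx_0)\prod_{k=1}^tK_k(dx_k|x_{k-1})\rho_k(y_k|x_k)\;\phi(x_t)\,E^y_{x_{1:t}}[F].\tag{5}$$

*Proof.* We prove the identity with $\phi(x)F$ replaced by any nonnegative function $F(x)$ of a point $x$ and, symmetrically, of the clouds. We have

$$\hat Z_t(\pi^N_{t|t},F(\cdot))=\hat Z_{t-1}\frac1N\sum_i\rho_t(y_t|\tilde x^i_t)F(\tilde x^i_t).$$

By symmetry, the conditional mean given the earlier clouds is $\hat Z_{t-1}(\mu_t,\rho_tF')$. Here $F'(x)$ is the conditional mean of $F(x)$ when $\tilde x^1_t$ is frozen at $x$. For $t=1$ this is the claim. For $t>1$ it equals $\hat Z_{t-1}(\pi^N_{t-1|t-1},K_t(\rho_tF'))$, and induction applies. □

Taking $F=1$ gives the usual unbiasedness relations [7],

$$E^y[L_k(\pi^N_{k|k},\phi)]=(\pi_{k|k},\phi),\qquad E^y[L_{k-1}(\mu_k,\phi)]=(\pi_{k|k-1},\phi).\tag{6}$$

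For $k\le s$, with the record regarded as a parameter, define

$$Q_{k,s}\phi(x)=E\Big[\phi(X_s)\prod_{j=k}^s\rho_j(y_j|X_j)\,\Big|\,X_k=x\Big],\qquad\ell_{k,s}=Q_{k,s}1.$$

For $k<s$ we have $\hat Z_{k-1}(\eta_k,Q_{k,s}\phi)=\hat Z_k(\mu_{k+1},Q_{k+1,s}\phi)$. This gives the familiar telescoping identity [7], valid for arbitrary clouds:

$$\hat Z_s(\pi^N_{s|s},\phi)-Z_s(\pi_{s|s},\phi)=\sum_{k=1}^s\hat Z_{k-1}(\eta_k-\mu_k,Q_{k,s}\phi).\tag{7}$$

The next lemma combines (7) with a truncation of the kind used in [4, 9]. The integration of likelihood ratios over data generated by the model is as in [13].

**Lemma 4.2** *Let $B\subset\mathbb R^n$ be measurable. Suppose that for all $1\le k\le s\le t$ there is a function $m_{k,s}(y_{k:s})$ with $\ell_{k,s}\le m_{k,s}$ on $B$ and $\int m_{k,s}\,dy_{k:s}\le A$. Put $\kappa=A/N+\max_{1\le k\le t}P(X_k\notin B)$. Then, for $s\le t$,*

$$\varepsilon_s:=\sup_{|\phi|\le1}E\min\Big\{1,\big|L_s(\pi^N_{s|s},\phi)-(\pi_{s|s},\phi)\big|^2\Big\}\le2^{t+1}t\,\kappa.\tag{8}$$

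*Proof.* Put $u_k=Z_{k-1}Q_{k,s}\phi/Z_s$ and $\bar u_k=Z_{k-1}\ell_{k,s}/Z_s$. Then $|u_k|\le\bar u_k$, and $\bar u_k$ is the density of $\pi_{k|s}$ with respect to $\pi_{k|k-1}$. Define

$$D_k'=I_{[L_{k-1}\le2]}L_{k-1}(\eta_k-\mu_k,u_kI_B),\qquad D_k''=L_{k-1}(\eta_k-\mu_k,u_kI_{B^c}).$$

By (7), the difference in (8) equals $\sum_k(D_k'+D''_k)$ whenever $L_j\le2$ for all $j<s$. By (6),

$$E|D_k''|\le2E(\pi_{k|k-1},\bar u_kI_{B^c})=2P(X_k\notin B).$$

The $D'_k$ are martingale differences. Conditional independence and (6) give

$$E|D_k'|^2\le\frac2NE(\pi_{k|k-1},\bar u_k^2I_B)\le\frac2NE\frac{Z_{k-1}m_{k,s}}{Z_s}\le\frac2N\int Z_{k-1}m_{k,s}\,dy_{1:s}\le\frac{2A}N.$$

Now use $\min\{1,(a+b)^2\}\le2a^2+2|b|$ and $P(L_j>2)\le\varepsilon_j$. We obtain $\varepsilon_s\le\sum_{j<s}\varepsilon_j+4t\kappa$, which implies (8). □

The following reduction is Stone's [15].

**Lemma 4.3** *Let $p\ge1$. Suppose that a filter has $R^N_p(\phi)\to0$ for all bounded $\phi$, and that for all large $N$*

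$$E(\pi^N_{t|t},\psi)\le C\,E\psi(X_t)\qquad\text{for every }\psi\ge0.\tag{9}$$

*Then $R_p^N(\phi)\to0$ whenever $E|\phi(X_t)|^p<\infty$.*

*Proof.* Put $\phi''=\phi I_{[|\phi|>b]}$. The inequalities of Minkowski and Jensen give

$$\limsup_NR^N_p(\phi)^{1/p}\le(1+C^{1/p})\big(E|\phi''(X_t)|^p\big)^{1/p}.$$

Let $b\to\infty$. □

The last lemma adapts Stone's cone argument from nearest neighbours to Gaussian weights.

**Lemma 4.4** *Let $g$ be the standard Gaussian density on $\mathbb R^m$. For points $z_0,\dots,z_N$, put $a_j(y)=g(y-z_j)$. There is a constant $C_m$, depending only on $m$, such that*

$$\sum_{i=1}^N\int\frac{a_i(y)\,a_0(y)}{\sum_{0\le j\le N,\,j\ne i}a_j(y)}\,dy\le C_m.\tag{10}$$

*Proof.* Assume $z_0=0$. For each $y$, let $i^*$ be the first index in $\{1,\dots,N\}$ that maximizes $a_i(y)$. For $i\ne i^*$, the denominator is at least $\sum_{j\ge1,\,j\ne i^*}a_j$. These terms therefore sum to at most $a_0$, whose integral is 1. It remains to integrate the term $T(y)$ with $i=i^*$, which satisfies $T\le a_{i^*}\le g(0)$.

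Cover $\mathbb R^m$ by $c_m$ cones, in each of which $\langle z,z'\rangle\ge\frac78|z||z'|$. In each cone, among the indices with $|z_i|\ge1$, mark one of smallest norm, if there is any. The set of $y$ for which $i^*$ is marked contributes at most $c_m$. The ball $|y|\le2$ contributes a constant. Where $|y-z_{i^*}|>|y|/9$, we have $T\le g(y/9)$, which is integrable.

For all remaining $y$, the point $z=z_{i^*}$ satisfies $|z|\ge8|y|/9>1$ and $|y-z|\le|z|/8$. Its cone contains a marked $z_j$ with $j\neq i^*$ and $1\le|z_j|\le|z|$. Hence

$$\log\frac{a_j}{a_0}=\langle y,z_j\rangle-\frac{|z_j|^2}2\ge\Big(\frac78-\frac18-\frac12\Big)|z||z_j|\ge\frac{2|y|}9.$$

Thus $T\le g(0)e^{-2|y|/9}$, which is integrable. □

### 4.2 Convergence for Bounded Functions

Convergence for bounded functions is classical [5, 7]. We need a quantitative form whose constant does not depend on the law of the process noise. The following conditions refer to Example 2.1, for $k\le t$.

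**H0.** The functions $f_k$ and $h_k$ are Lipschitz.

**H1.** The functions $g_k^*(z)=\sup_{|w|<1}g_k(z+w)$ are integrable.

Gaussian, Laplace, Student and uniform measurement noises all satisfy H1. Define

$$\kappa_N=\inf_{r\ge1}\Big\{\frac{r^n}N+\max_{1\le k\le t}P(|X_k|>r)\Big\}\ \ge\ \frac1N.\tag{11}$$

**Theorem 4.1** *(a) For every model, every bounded $\phi$ and every $p\ge1$, we have $R_p^N(\phi)\to0$. The same holds for the gated filter if $\gamma_N\to0$.*

*(b) Under H0 and H1, for $|\phi|\le1$,*

$$R^N_2(\phi)\le C\kappa_N,\qquad P(\hat Z_t<Z_t/2)\le C\kappa_N.\tag{12}$$

*The constant does not depend on $\phi$ or on the laws of $v_0,\dots,v_t$.*

*Proof.* (a) Fix a record with $Z_t>0$. Each term in (7) is a bounded multiple of a centred average of bounded, conditionally independent variables. For $\epsilon>0$ and $s\le t$, Hoeffding's inequality gives

$$P^y\big(|L_s(\pi^N_{s|s},\phi)-(\pi_{s|s},\phi)|>\epsilon\big)\le2se^{-cN},\qquad c=c(y,\epsilon,\phi).\tag{13}$$

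Hence $L_s\to1$, $\hat\rho_s\to Z_s/Z_{s-1}>0$ and $(\pi^N_{t|t},\phi)\to(\pi_{t|t},\phi)$ in probability. In particular, the gated and standard filters agree with probability tending to one. Dominated convergence proves (a).

(b) Let $X_j^x$ be the state started from $x$ at time $k$. For every realization of the noise, the maps $x\mapsto h_j(X^x_j)$, $k\le j\le t$, have a common deterministic Lipschitz constant $\Lambda\ge1$. Cover $B=\{|x|\le r\}$ by at most $Cr^n$ balls of radius $1/(2\Lambda)$, with centres $z_a$. On $B$, the function $\ell_{k,s}$ is bounded by

$$m_{k,s}(y_{k:s})=\sum_aE\prod_{j=k}^sg_j^*\big(y_j-h_j(X_j^{z_a})\big),$$

whose integral is at most $Cr^n$. Lemma 4.2 gives $\varepsilon_t\le C\kappa_N$. Both claims follow, because $P(L_t<1/2)\le4\varepsilon_t$ and

$$|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)|\le\min\big\{2,\ |L_t(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)|+|L_t-1|\big\}.\qquad\square$$

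### 4.3 Convergence for Unbounded Functions

With Gaussian measurement noise, the first update needs no assumption beyond integrability.

**Theorem 4.2** *Let $t=1$ and $Y_1=h_1(X_1)+e_1$, with $e_1$ nondegenerate Gaussian in $\mathbb R^m$. The law of $X_1$ and the measurable function $h_1$ are arbitrary. Then $R^N_p(\phi)\to0$ whenever $p\ge1$ and $E|\phi(X_1)|^p<\infty$.*

*Proof.* After an affine change of the observation, $e_1$ is standard. Let $\xi_0,\dots,\xi_N$ be independent copies of $X_1$, and put $z_j=h_1(\xi_j)$. Any $\xi_i$ with $i\ge1$ can serve as the true state, with the others as particles. Therefore, for $\psi\ge0$,

$$E(\pi^N_{1|1},\psi)=N\,E\Big[\psi(\xi_0)\int\frac{a_ia_0}{\sum_{j\ne i}a_j}\,dy\Big].$$

Average over $i=1,\dots,N$ and apply Lemma 4.4. This gives (9) with $C=C_m$. Lemma 4.3 and Theorem 4.1(a) finish the proof. □

After the first update, the particles are no longer exchangeable with the true state, and the tails of the process noise begin to matter.

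**H2.** For some $q\ge p$, we have $E|v_k|^q<\infty$ for $k=0,\dots,t$.

Define

$$\lambda_N=\inf_{r\ge1}\Big\{r^p+N\max_{0\le k\le t}E\big[|v_k|^pI_{[|v_k|>r]}\big]\Big\}.\tag{14}$$

**Theorem 4.3** *Let $p\ge1$, let H0–H2 hold, and let $|\phi(x)|\le C(1+|x|)$. If $p\ge2$, then*

$$R^N_p(\phi)\le C\kappa_N\lambda_N=o\big(N^{\frac pq-\frac q{q+n}}\big).\tag{15}$$

*For every $p\ge1$, we have $R^N_p(\phi)\to0$ if $q^2\ge p(q+n)$.*

**Remark 4.1** The two factors have a simple meaning. The particles resolve the state only within a radius of about $N^{1/(q+n)}$, so the filter can be lost with probability about $N^{-q/(q+n)}$. Once lost, it may put its weight on the largest of its noise samples, of size about $N^{1/q}$.

*Proof of Theorem 4.3.* Assume $N\ge2$. Write step (1) as $\tilde x^i_k=f_k(x^i_{k-1})+v^i_k$, and put $v_0^i=x_0^i$. Let $D=\{\hat Z_t<Z_t/4\}$. By (12), $P(D)\le C\kappa_N$.

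**1: The two factors.** By H0, $|X_k|\le C(1+\max_j|v_j|)$, so $r^qP(|X_k|>r)\to0$ as $r\to\infty$. Taking $r=\epsilon N^{1/(q+n)}$ in (11) gives $\limsup N^{q/(q+n)}\kappa_N\le\epsilon^n$ for every $\epsilon>0$. Taking $r=N^{1/q}$ in (14) gives $\lambda_N\le CN^{p/q}$. This proves the estimate of $\kappa_N\lambda_N$ in (15), for all $p\ge1$.

**2: Fixing one noise sample.** We show that an extreme noise sample cannot make $D$ much more likely:

$$P(D\,|\,v_k^i=v)\le C\kappa_N\qquad\text{for all }i,k,v.\tag{16}$$

By symmetry, the left side does not depend on $i$. Let $\sigma$ be the law of $v_k$. Form a second model, marked by primes, in which both the system and the filter use the law $(1-\frac1N)\sigma+\frac1N\delta_v$ at time $k$. Then $\kappa'_N\le\kappa_N+1/N\le2\kappa_N$, and $Z_t'\ge Z_t/2$ for every record.

Consider the event that the system uses the component $\sigma$ and exactly one particle uses the component $\delta_v$. Its probability is $(1-1/N)^N\ge1/4$. Conditionally on this event, $(Y_{1:t},\hat Z_t)$ has the same law as in the original model given $v_k^i=v$. Therefore

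$$P(D\,|\,v^i_k=v)\le4P'(\hat Z_t<Z'_t/2)\le C\kappa_N',$$

because the constant in (12) does not depend on the noise laws. This proves (16).

**3: The event $D$.** Let $V=\max_{i,\,k\le t}|v^i_k|$. By H0, every particle has norm at most $C(1+V)$. For $r\ge1$, (16) gives

$$E[V^pI_D]\le r^pP(D)+\sum_{i,k}E\big[|v_k^i|^pI_{[|v^i_k|>r]}I_D\big]\le C\kappa_N\Big(r^p+N\max_kE\big[|v_k|^pI_{[|v_k|>r]}\big]\Big).$$

Hence

$$E\big[(\pi^N_{t|t},|\phi|^p)I_D\big]\le C\kappa_N\lambda_N.\tag{17}$$

**4: Truncation.** Put $\phi''=\phi I_{[|\phi|>b]}$. Outside $D$ we have $4L_t\ge1$, so (6) gives

$$E\big[(\pi^N_{t|t},|\phi''|^p)I_{D^c}\big]\le4E|\phi''(X_t)|^p.$$

Apply (12) to $(\phi-\phi'')/b$, and Jensen's inequality to $\phi''$. Together with (17), this yields

$$R^N_p(\phi)\le C\Big(b^p\kappa_N^{\min\{1,p/2\}}+E|\phi''(X_t)|^p+\kappa_N\lambda_N\Big),\tag{18}$$

with $C$ independent of $b$. If $q^2\ge p(q+n)$, let $N\to\infty$ and then $b\to\infty$ to obtain convergence.

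Now let $p\ge2$. Choose $C_0$ with $|\phi(X_t)|\le C_0(1+\max_k|v_k|)$, and take $b=2C_0r$ with $r\ge1$. Then

$$E|\phi''(X_t)|^p\le C\max_kE\big[|v_k|^pI_{[|v_k|>r]}\big].$$

Since $N\kappa_N\ge1$, taking the infimum over $r$ in (18) proves (15). □

**Remark 4.2** If the $v_k$ have Gaussian tails, take $r=C\sqrt{\log N}$ in (11) and (14). Under H0 and H1, the mean square error of the state estimate then exceeds the minimum by $O((\log N)^{1+n/2}/N)$.

### 4.4 Divergence for Unbounded Functions

We now show that the exponent in (15) is exact. Fix $m\ge1$ and $\alpha>1$. Let $\iota$ be the first unit vector of $\mathbb R^m$, and write $u_{(1)}=\langle u,\iota\rangle$. The examples are built from the following independent variables:

- $U\in\mathbb R^m$, with density proportional to $(1+|u|)^{-\alpha-m}$;
- $W_k\ge0$, with $P(W_k>w)=(1+w)^{-\alpha}$;
- $b_k$, uniform on the unit ball of the state space;
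- $e_k$, standard Gaussian in $\mathbb R^m$.

**System I** is a random walk in dimension $n=m+1$, given by

$$X_0=(U,0)+b_0,\qquad X_k=X_{k-1}+\big(\log(1+W_k)\,\iota,\;W_k\big)+b_k.$$

The function $h_k$ returns the first $m$ coordinates, and $\phi$ returns the last one.

**System II** has dimension $n=m$. Define

$$\Xi=\bigcup_{j\ge1}\Big([2^j,2^{j+1}]\cap\big([0,2j^2]+8j^2\mathbb Z\big)\Big),\qquad F(u)=\operatorname{dist}(u_{(1)},\Xi).$$

Let $G(s)=s$ for $s\ge0$ and $G(s)=\log(1-s)$ for $s<0$. Both $F$ and $G$ are 1-Lipschitz. Put

$$X_0=b_0,\qquad X_1=U,\qquad X_2=(F(X_1)-W_2)\iota+b_2,$$

with $h_1(x)=x$, $h_2(x)=G(x_{(1)})\iota$ and $\phi(x)=-x_{(1)}$.

Both systems satisfy H0 and H1. All their noises have densities and finite moments of every order below $\alpha$.

**Theorem 4.4** *For Systems I and II, at $t=2$, for every $p\ge1$ and all large $N$,*

$$R^N_p(\phi)\ge c\,N^{\frac p\alpha-\frac\alpha{\alpha+m}}(\log N)^{-2m}.\tag{19}$$

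*Proof.* In both systems, $h_1(X_1)$ has a density between two constant multiples of $(1+|u|)^{-\alpha-m}$. For System I, this holds because $h_1(X_1)=U+\zeta$, where $\zeta$ is independent of $U$ and has all moments, and

$$\frac{1+|u|}{1+|\zeta|}\le1+|u-\zeta|\le(1+|u|)(1+|\zeta|).$$

**1: Choice of scale.** Let $j$ be the smallest positive integer with $Nj^{2m}2^{-j(\alpha+m)}\le1$. Put $r=2^j$ and $\Delta=j^2$. For large $N$,

$$c\le N\Delta^mr^{-\alpha-m}\le1,\qquad c(\log N)^2\le\Delta\le C(\log N)^2.$$

Let $T$ be the set of $u\in[r+8\Delta,2r-8\Delta]^m$ with $u_{(1)}\in[4\Delta,6\Delta]+8\Delta\mathbb Z$. Then $P(h_1(X_1)\in T)\ge cr^{-\alpha}$.

For $u\in T$, define a cube $H(u)$ of side $2\Delta$. Its first coordinate ranges over the interval of $\Xi$ immediately to the left of $u_{(1)}$, and its other coordinates are centred at those of $u$. With $d=7\sqrt m\,\Delta$, every $u'\in H(u)$ satisfies

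$$|u-u'|\le d,\qquad u_{(1)}-u'_{(1)}\ge2\Delta,\qquad F(u')=0,\qquad2\Delta\le F(u)\le4\Delta.\tag{20}$$

**2: First update.** Condition on $h_1(X_1)=u\in T$. Each point $h_1(\tilde x^i_1)$ falls in $H(u)$ with probability at least $c/N$, and within distance $2d$ of $u$ with probability at most $C/N$. So, with probability at least $c$, exactly one of these points is within distance $2d$ of $u$, that point $u'$ lies in $H(u)$, and $|e_1|\le1$.

On this event every other particle has weight at most

$$\exp\big(-\tfrac12[(2d-1)^2-(d+1)^2]\big)\le e^{-\Delta^2}.$$

Resampling then returns $N$ copies of the same particle, with probability at least $1-N^2e^{-\Delta^2}\ge1/2$.

**3: Second update.** Let $W^i$ be the particles' copies of $W_2$. Put $\tau_i=\log(1+W^i)$ and $\tau^*=\max_i\tau_i$. Independently of Step 2, with probability at least $c$,

$$W_2\le1,\qquad|e_2|\le1,\qquad N^{1/\alpha}\le e^{\tau^*}\le2N^{1/\alpha}.$$

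Work on the intersection of all these events. Put $z=u'$ in System I and $z=0$ in System II. In both cases, (20) gives

$$|h_2(\tilde x^i_2)-z-\tau_i\iota|\le1,\qquad(Y_2-z)_{(1)}\ge2\Delta-3,\qquad|Y_2-z|\le C\Delta.$$

Let $\delta(\tau)=|Y_2-z-\tau\iota|$. Since $\tau^*=o(\Delta)$, on $[0,\tau^*]$ we have $\delta\ge\Delta$ and $\delta'\le-c_1$, for a constant $c_1>0$.

A particle with $\tau_i\le\tau^*-3/c_1$ therefore has a residual of norm at least $\delta(\tau^*)+2$. The particle attaining $\tau^*$ has a residual of norm at most $\delta(\tau^*)+1$. The ratio of their weights is at most $e^{-\Delta}\le1/N$. So at least half of the total weight lies on particles with $\tau_i>\tau^*-3/c_1$. Since $\phi(\tilde x^i_2)\ge W^i-3$ for all $i$, we conclude that

$$P\big((\pi^N_{2|2},\phi)\ge c_2N^{1/\alpha}\big)\ge cr^{-\alpha}\ge cN^{-\frac\alpha{\alpha+m}}(\log N)^{-2m}.\tag{21}$$

**4: Comparison with the optimal filter.** Choose $s\in[1,\alpha)$ with $s/\alpha>\alpha/(\alpha+m)$. The inequalities of Markov and Jensen give

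$$P\big(|(\pi_{2|2},\phi)|>\tfrac12c_2N^{1/\alpha}\big)\le CN^{-s/\alpha}.$$

This is negligible compared with (21), and (19) follows. □

For example, System I with $m=1$ and $\alpha=5/2$ is a planar random walk with finite variance. The mean square error of the standard filter at $t=2$ is at least $cN^{3/35}/(\log N)^2$, although ignoring the data altogether gives a finite error.

**Remark 4.3** This failure cannot be seen with the record held fixed. Let $p<q<\alpha$. By (13), $P^y(D)$ decays exponentially in $N$, while $EV^q\le CN$. Hölder's inequality gives $E^y[(1+V)^pI_D]\to0$. The truncation in Step 4 of Theorem 4.3 then shows that the error tends to zero in $L^p(P^y)$ for every record $y$.

**Corollary 4.1** *Fix $n\ge1$, $t\ge2$ and $1\le p\le q$. The standard filter has $R^N_p(\phi)\to0$ for all systems in $\mathbb R^n$ satisfying H0–H2, and all $\phi$ of linear growth, if and only if*

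$$q\ \ge\ \frac{p+\sqrt{p^2+4pn}}2.\tag{22}$$

*For $p\ge2$, the exponent in (15) cannot be lowered.*

*Proof.* Condition (22) is equivalent to $q^2\ge p(q+n)$, so sufficiency is Theorem 4.3. If (22) fails, take System II with $m=n$ and with $\alpha$ strictly between the two sides of (22). The exponent in (19) is then positive. Taking $\alpha$ arbitrarily close to $q$ from above proves the last assertion. For $t>2$, precede System II by $t-2$ uninformative steps. These have no effect, because its first transition erases the past. □

System I shows that even for random walks the required number of moments is at least the right side of (22) with $n-1$ in place of $n$.

### 4.5 Universal Convergence of the Gated Filter

We return to the general model of Section 2. Conditions H0–H2 are no longer assumed.

**Theorem 4.5** *Fix $t\ge1$ and $p\ge1$, and let $\gamma_N\to0$. The following are equivalent.*

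*(i) The gated filter has $R^N_p(\phi)\to0$ for every model with bounded likelihood and every $\phi$ with $E|\phi(X_t)|^p<\infty$.*

*(ii) $\liminf_{N\to\infty}N\gamma_N^t>0$.*

*Moreover, if $\rho_k\le1$ for all $k\le t$ and $0<\gamma_N\le1$, then the gated filter satisfies*

$$E(\pi^N_{t|t},\psi)\le2^t\Big(2+\frac{24t}{N\gamma_N^t}\Big)E\psi(X_t)\qquad\text{for every }\psi\ge0.\tag{23}$$

In particular, the single choice $\gamma_N=1/\log N$ works for all models, all times and all $p$.

*Proof.* Rescaling the reference measures divides $\rho_k$ and $\gamma_N$ by a common constant. This does not affect (ii), so for sufficiency we may assume $\rho_k\le1$. Steps 1 and 2 concern the standard filter and a fixed record with $Z_t>0$.

**1: A frozen path.** We claim that for every path $x_{1:t}$,

$$P^y_{x_{1:t}}(\hat Z_t<Z_t/2)\le\frac{24t}{NZ_t}.\tag{24}$$

We may assume $Z_t\ge t/N$. Put $M_0=Z_t$ and $M_k=\hat Z_{k-1}(\eta_k,\ell_{k,t})$. As in (7), $M_{k-1}=\hat Z_{k-1}(\mu_k,\ell_{k,t})$ and $M_t=\hat Z_t$.

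Both $\hat Z_{k-1}$ and $\ell_{k,t}$ lie in $[0,1]$. So the frozen particle contributes at most $1/N$, in absolute value, to $M_k-M_{k-1}$. The other particles contribute a martingale difference whose conditional variance is at most $M_{k-1}/N$. It follows that $E^y_{x_{1:t}}M_k\le Z_t+t/N$, and that

$$E^y_{x_{1:t}}(\hat Z_t-Z_t)^2\le\frac{2t}N\Big(Z_t+\frac tN\Big)+\frac{2t^2}{N^2}\le\frac{6tZ_t}N.$$

Chebyshev's inequality gives (24).

**2: Domination when the estimated likelihood is not small.** For $z>0$ and $\psi\ge0$,

$$(\pi^N_{t|t},\psi)I_{[\hat Z_t\ge z]}\le\hat Z_t(\pi^N_{t|t},\psi)\Big(\frac2{Z_t}+\frac1zI_{[\hat Z_t<Z_t/2]}\Big).$$

Apply Lemma 4.1, (24) and (2). The factor $Z_t$ cancels, and we obtain

$$E^y\big[(\pi^N_{t|t},\psi)I_{[\hat Z_t\ge z]}\big]\le\Big(2+\frac{24t}{Nz}\Big)(\pi_{t|t},\psi).\tag{25}$$

The constant depends on neither the model nor the record.

**3: Sufficiency.** For $J\subset\{1,\dots,t\}$, consider the model in which only the $Y_k$ with $k\in J$ are observed, so that $\rho_k\equiv1$ for $k\notin J$. Run its standard filter with the same random numbers as the gated filter.

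On the event that the gate accepts exactly the measurements in $J$, the two filters coincide. On that event the likelihood estimate of this standard filter is at least $\gamma_N^{|J|}\ge\gamma_N^t$. By (25), the event contributes at most

$$\Big(2+\frac{24t}{N\gamma^t_N}\Big)E\Big[E[\psi(X_t)\,|\,Y_k,\ k\in J]\Big]=\Big(2+\frac{24t}{N\gamma^t_N}\Big)E\psi(X_t)$$

to the left side of (23). Summing over $J$ proves (23). Lemma 4.3 and Theorem 4.1(a) now show that (ii) implies (i).

**4: Necessity.** Suppose that (ii) fails. Put $c_j=8^{-j}(10t)^{-t}$. We can choose an increasing sequence $N_j\ge32t/c_j$ such that $a_j=\lceil(8N_j)^{1/t}\rceil$ satisfies $a_j\gamma_{N_j}\le c_j$.

The state is constant in time and takes countably many values. It belongs to block $j\ge1$ with probability $2^{-j}$. Given block $j$, it is a special value, the *decoy*, with probability $4^{-j}$. Otherwise it is a uniformly distributed word in $\{1,\dots,a_j\}^t$.

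The observation $Y_k$ reports the block and one letter. For a word, this is its $k$th letter. For the decoy, it is an independent uniform letter. The likelihood with respect to counting measure is at most 1. Let $\phi$ equal $4^{j/p}$ at the decoy of block $j$, and zero at all words. Then $E|\phi(X_t)|^p=1$.

Take $N=N_j$, and condition on the true state being a word of block $j$. In the cloud at time $k$, let $d_k$ be the fraction of decoys of block $j$. Let $r_k$ be the fraction of words of block $j$ whose $k$th letter is correct. The true $k$th letter is uniform and independent of this cloud, so $Er_k\le1/a_j$. Except with probability $1/4$, we therefore have $a_jr_k\le4t$ for all $k\le t$.

Suppose that $d_k\ge c_j$ and $a_jr_k\le4t$. Then $\hat\rho_k=d_k/a_j+r_k\ge\gamma_N$, so the measurement is accepted. The decoy receives total weight

$$\frac{d_k}{d_k+a_jr_k}\ge\frac{d_k}{5t}.$$

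A binomial fraction with mean $\omega\ge c_j$ is below $\omega/2$ with probability at most $4/(Nc_j)$. The decoy has initial probability $8^{-j}$. By induction, outside a further event of probability $4t/(Nc_j)\le1/8$, we have $d_k\ge8^{-j}(10t)^{-k}$ for all $k\le t$, and every measurement is accepted.

Finally, some initial particle equals the true word with probability at most $Na_j^{-t}\le1/8$. So, with probability at least $1/2$, every word is eliminated and $\pi^N_{t|t}$ is concentrated at the decoy. Hence

$$E|(\pi^{N_j}_{t|t},\phi)|^p\ge\tfrac12\,2^{-j}(1-4^{-j})\,4^j\longrightarrow\infty,$$

while $E|(\pi_{t|t},\phi)|^p\le1$. Thus (i) fails. □

**Remark 4.4** By (13), for a fixed record with $Z_t>0$ the gate is used with exponentially small probability as $N\to\infty$. The gated filter therefore inherits the fixed-record laws of large numbers and central limit theorems of the standard filter.

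## 5 Conclusions

Convergence for every observation record does not imply that the particle filter attains the minimum mean square error. For Lipschitz systems, (22) is the exact moment condition that guarantees convergence of the $L^p$ risk, and below it the risk can tend to infinity with the number of particles. Skipping measurements of very small average likelihood restores convergence for every model with bounded likelihood, assuming only that the estimated quantity has a finite $p$th moment.

The results concern a fixed time and multinomial resampling, and the constants grow with $t$. The threshold (22) is a worst case over systems, so a particular system may need fewer moments.
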